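\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\DeclareMathOperator{\poly}{poly}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\EEF}{\textsc{EEF--Allocation}}
\newcommand{\umax}{u_{\max}}

\title{\textbf{High-Multiplicity Fair Allocation\\ Using the Pigeonhole Principle}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bredereck, Kaczmarczyk, Knop, and Niedermeier [ECAI 2023] proved that finding
an envy-free Pareto-efficient allocation of indivisible items is
fixed-parameter tractable in the number of agents plus the number of item
types, for binary-encoded multiplicities and additive integer utilities of
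magnitude $2^{o(\log|I|)}$, where $|I|$ is the input size. Their proof rests on
the Eisenbrand--Shmonin algorithm for parametric integer programming. We give a
one-page proof of the same theorem. By the pigeonhole principle, an inefficient
allocation can be improved by a small trade. Efficiency is therefore unaffected
by capping all item counts at a threshold, and it suffices to try every capped
vector. The only result used without proof is Lenstra's algorithm for ordinary
integer programs.\bigskip

\noindent\textbf{Keywords:} fair division; indivisible items;
Pareto-efficiency; fixed-parameter tractability; Dirichlet approximation
\end{abstract}

\section{Introduction}

When a food bank distributes its stock, or heirs divide a portfolio of shares,
there are often few recipients and few kinds of items, but very many copies of
each kind. This is the \emph{high-multiplicity} setting of fair allocation. One
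would like an allocation to be \emph{envy-free}, so that nobody prefers someone
else's bundle, and \emph{Pareto-efficient}, so that nobody can be helped without
harming someone else.

Deciding whether both goals can be met is $\Sigma_2^P$-complete, even for
additive utilities~\cite{BL08,KBKZ09}. Bliem et al.~\cite{BBN16} asked, in
effect, whether the problem is fixed-parameter tractable in the number~$n$ of
agents plus the number~$m$ of item types. Bredereck et al.~\cite{BKKN19} showed
that it is when all numbers are written in unary. The main theorem of their
later paper~\cite[Theorem~1]{BKKN23} allows binary multiplicities, provided that
the largest utility value is $2^{o(\log|I|)}$ on an instance~$I$. The obstacle
is that efficiency quantifies over all other allocations. They overcome it by
invoking a general algorithm for $\forall\exists$-sentences over the integers.

\paragraph{Our Contribution.}
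We prove this theorem directly (Theorem~\ref{thm:main}). One application of the
pigeonhole principle shows that a dominated allocation can be improved while
changing each entry by at most some number~$B$, which does not depend on the
multiplicities. For such a change it makes no difference whether an agent holds
$B$ copies of an item or more. Hence we can list the efficient patterns of
capped entries by brute force, and look for an envy-free allocation with each
pattern by an ordinary integer linear program (ILP). The whole proof is in
Sections~\ref{sec:prep} and~\ref{sec:proof}.

Although the abstract of~\cite{BKKN23} speaks of binary utilities in general,
the theorem there has the stated bound on their magnitude, and so does ours. The
method of~\cite{BKKN23} does give more than that theorem records, namely a
running time polylogarithmic in the largest utility for fixed $n+m$. In a
supplement that Theorem~\ref{thm:main} does not use, we recover this bound too,
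at the price of the flatness theorem (Theorem~\ref{thm:log}). Neither their
bound nor ours gives fixed-parameter tractability for unrestricted binary
utilities.

\subsection{Related Work}

Two lines of work bear on our proof.

\paragraph{Small Improvements of Allocations.}
The idea of testing efficiency on improving steps of bounded size is due to
Bredereck et al.~\cite{BKKN19}; see also~\cite{BFKKN21}. They bound the steps
with tools from $N$-fold integer programming and exclude them within one large
ILP, which gives tractability when the largest utility is part of the parameter.
Our Lemma~\ref{lem:trade} is a bound of this kind, and it could also be deduced
from classical bounds on Hilbert bases~\cite{Pot91,Sch86}. Our proof of it
borrows an observation of Frank and Tardos~\cite{FT87}: a Dirichlet
approximation respects integer inequalities with small coefficients.

\paragraph{Parametric ILP.}
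The proof in~\cite{BKKN23} uses the algorithm of Eisenbrand and
Shmonin~\cite{ES08}, together with an analysis of its running time. That
algorithm relies on the flatness theorem, on enumerating vertices of integer
hulls, and on Kannan's partition theorem~\cite{Kan92}. Bach et al.~\cite{BERW25}
gave a simpler, pseudopolynomial algorithm for $\forall\exists$-sentences.
Substituting it into the model of~\cite{BKKN23} gives the simplest earlier route
to Theorem~\ref{thm:main} that we know. It splits the problem into simplicial
cones, applies a proximity theorem, splits again into residue classes of a
lattice, and changes the basis. Finally it solves one ILP for each cell of an
axis-parallel grid. Our enumeration is the same idea as this final
step~\cite[Theorem~1]{BERW25}. The saving is that we need none of the preceding
reductions, since efficiency is already constant on the cells of a grid in the
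coordinates of the allocation itself.

\subsection{Organization}
Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:prep} bounds the size
of trades, and Section~\ref{sec:main} states and proves the main result.
Section~\ref{sec:general} treats other fairness notions and larger utilities,
and Section~\ref{sec:concl} concludes.

\section{Preliminaries}\label{sec:prelim}

We write $[n]=\{1,\dots,n\}$. Inequalities between vectors are coordinatewise,
and logarithms are to base two.

\subsection{Allocations, Envy, and Efficiency}

An instance~$I$ has agents $a\in[n]$, item types $i\in[m]$, multiplicities
$\mu_i\in\mathbb{N}$, and utilities $u_a(i)\in\Z$. All numbers are written in
binary. Let $\umax=\max\{1,\max_{a,i}|u_a(i)|\}$.

Items may stay unallocated. We record these items in an extra bundle with
index~$0$, which belongs to no agent, and put $d=(n+1)m$. An \emph{allocation}
is then a vector $z=(z_{a,i})\in\Z^d$, indexed by $0\le a\le n$ and $i\in[m]$,
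with
\begin{equation}\label{eq:alloc}
 z\ge 0,\qquad \sum_{a=0}^n z_{a,i}=\mu_i\quad\text{for all } i\in[m].
\end{equation}
For $a\in[n]$ and any $x\in\R^d$, let $u_a(x)=\sum_i u_a(i)\,x_{a,i}$.

\begin{definition}
An allocation~$z$ is \emph{envy-free} if
\begin{equation}\label{eq:ef}
 u_a(z)\ge\sum_{i=1}^m u_a(i)\,z_{a',i}\quad\text{for all } a,a'\in[n].
\end{equation}
It is \emph{dominated} if some allocation~$x$ has $u_a(x)\ge u_a(z)$ for all
$a\in[n]$, with at least one strict inequality. Otherwise it is
\emph{Pareto-efficient}.
\end{definition}

The problem \EEF{} asks whether a given instance has an allocation that is both
envy-free and Pareto-efficient.

\subsection{Parameterized Complexity}\label{sec:fpt}

Fixed-parameter tractability in $n+m$ means solvability in time
$f(n+m)\poly(|I|)$ for a computable function~$f$. The hypothesis
$\umax=2^{o(\log|I|)}$ says that for every~$h$ there is a threshold $N_h$ such
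that $\umax^h\le|I|$ whenever $|I|\ge N_h$. Since always $\umax\le 2^{|I|}$, it
implies
\begin{equation}\label{eq:little-o}
 \umax^{h}\le 2^{hN_h}\,|I|.
\end{equation}
An estimate of this form is also the last step in~\cite{BKKN23}. As is usual in
parameterized complexity~\cite{FG06}, we read $o(\cdot)$ effectively, so $N_h$
is computable from~$h$. This convention affects only the computability of~$f$,
and Theorem~\ref{thm:log} does not need it.

\subsection{Integer Programming}

\begin{proposition}[Lenstra~\cite{Len83}, Kannan~\cite{Kan87}]\label{prop:ilp}
Given a system of rational linear inequalities in $k$ variables with encoding
length~$L$, one can find an integer solution, or determine that there is none,
in time $k^{O(k)}\poly(L)$.
\end{proposition}

\section{Preparation: Small Trades Suffice}\label{sec:prep}

A \emph{trade at} an integer vector $z\ge0$ is a vector $g\in\Z^d$ with
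\begin{equation}\label{eq:trade}
 z+g\ge0,\qquad
 \sum_{a=0}^n g_{a,i}=0\ \ \text{for all } i\in[m],\qquad
 u_a(g)\ge0\ \ \text{for all } a\in[n].
\end{equation}
It is \emph{improving} if $u_a(g)>0$ for some agent~$a$. Thus an allocation is
dominated exactly when there is an improving trade at it. Put
\[
 K=d\,\umax\qquad\text{and}\qquad B=K^d .
\]

\begin{lemma}\label{lem:trade}
If an allocation~$z$ is dominated, then there is an improving trade~$g$ at~$z$
with $\|g\|_\infty\le B$.
\end{lemma}

\begin{proof}
Choose an improving trade~$g$ at~$z$ with $N=\|g\|_\infty$ minimum, and suppose
that $N>B$. We split $g$ into two smaller trades.

Following Dirichlet, cut $[0,1)^d$ into $K^d=B$ half-open cubes of side $1/K$.
Two of the $B+1$ points $jg/N$, $j=0,\dots,B$, have their fractional parts in
the same cube. Subtracting them gives $q\in[B]$ and $s\in\Z^d$ with
\[
 \Bigl\|s-\frac qN\,g\Bigr\|_\infty<\frac1K,
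 \qquad\text{and hence}\qquad
 \Bigl\|(g-s)-\frac{N-q}{N}\,g\Bigr\|_\infty<\frac1K .
\]
As $0<q<N$, both $s$ and $g-s$ are at distance less than $1/K$ from the segment
joining $0$ and~$g$.

Write~\eqref{eq:trade} as a system of inequalities, two for each equation. All
its data are integers, and each coefficient vector has $\ell_1$-norm at
most~$K$. The system holds at~$0$ and at~$g$, and so on the whole segment.
Therefore $s$ and $g-s$ violate each inequality by less than~$1$. Being
integral, they violate none, so both are trades at~$z$.

Since $u_a(s)+u_a(g-s)=u_a(g)$, one of these two trades is improving. But the
displayed bounds and integrality give $\|s\|_\infty\le q<N$ and
$\|g-s\|_\infty\le N-q<N$. This contradicts the choice of~$g$.
\end{proof}

\section{Finding EEF--Allocations via Capping}\label{sec:main}

We can now prove the main theorem of Bredereck et al.~\cite{BKKN23}, with an
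explicit running time.

\begin{theorem}\label{thm:main}
There is an algorithm that decides \EEF{}, and outputs an envy-free
Pareto-efficient allocation if one exists, in time
$(d\,\umax)^{O(d^2)}\poly(|I|)$, where $d=(n+1)m$. In particular, if
$\umax=2^{o(\log|I|)}$, then it runs in time $f(n+m)\poly(|I|)$ for a computable
function~$f$.
\end{theorem}

\subsection{Proof of the Theorem}\label{sec:proof}

\paragraph{Capping an Allocation.}
The \emph{cap} of an allocation~$z$ is the vector $\hat z\in\{0,\dots,B\}^d$
with $\hat z_{a,i}=\min\{z_{a,i},B\}$. If $\|g\|_\infty\le B$, then
\[
 z+g\ge0\iff\hat z+g\ge0,
\]
because in a coordinate where $z$ and $\hat z$ differ, both are at least~$B$ and
both inequalities hold. Call $y\in\{0,\dots,B\}^d$ \emph{stable} if no
$g\in\{-B,\dots,B\}^d$ is an improving trade at~$y$. By Lemma~\ref{lem:trade},
\begin{equation}\label{eq:key}
 \text{an allocation is Pareto-efficient if and only if its cap is stable.}
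\end{equation}

\paragraph{The Algorithm.}
For every $y\in\{0,\dots,B\}^d$, test whether $y$ is stable by trying all~$g$.
If it is, use Proposition~\ref{prop:ilp} to look for $z\in\Z^d$ satisfying
\eqref{eq:alloc}, \eqref{eq:ef}, and
\[
 z_{a,i}=y_{a,i}\ \ \text{if } y_{a,i}<B,\qquad
 z_{a,i}\ge B\ \ \text{if } y_{a,i}=B.
\]
Output the first solution found, and answer ``no'' if there is none. The
solutions of this ILP are the envy-free allocations with cap~$y$.
By~\eqref{eq:key}, the solutions over all stable~$y$ are exactly the envy-free
Pareto-efficient allocations.

\paragraph{Running Time.}
There are $(B+1)^d$ vectors~$y$. Each costs $(2B+1)^d$ checks
of~\eqref{eq:trade} and at most one ILP with $d$ variables and size
$\poly(|I|)$. As $B=(d\,\umax)^d$, the total is
$(d\,\umax)^{O(d^2)}\poly(|I|)$. The last assertion follows
from~\eqref{eq:little-o} with $h=O(d^2)$, since $d\le(n+m)^2$. \qed

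\medskip
We defined $\umax$ by absolute values, but only the positive utilities need to
be bounded. An allocation that gives an agent an item she values negatively is
dominated, as the item can be moved to bundle~$0$. Likewise, removing such items
from a dominating allocation leaves it dominating. Hence replacing all negative
utilities by~$-1$ does not change the set of Pareto-efficient allocations. We
may make this replacement when defining $B$ and stability, and keep the true
utilities in~\eqref{eq:ef}.

\section{Extending the Approach}\label{sec:general}

The proof of Theorem~\ref{thm:main} is complete, and this section is a
supplement to it.

\paragraph{Other Fairness Notions.}
We used envy-freeness only through the linear constraints~\eqref{eq:ef}. Any
other system of linear constraints on~$z$ of size $\poly(|I|)$ can take their
place. This covers, for example, proportionality and envy-freeness along the
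edges of a graph.

\paragraph{Larger Utilities.}
Lemma~\ref{lem:trade} also leads to the following bound, which is implicit
in~\cite{BKKN23}.

\begin{theorem}\label{thm:log}
There are computable functions $f,h$ such that \EEF{} can be decided, and a
solution found if one exists, in time
$f(n+m)\,(\log 2\umax)^{h(n+m)}\poly(|I|)$.
\end{theorem}

Since $(\ln x)^h\le h!\,x$ for $x\ge1$, this is a fixed-parameter running time
whenever $\umax$ is polynomially bounded in~$|I|$. For arbitrary binary
utilities it is polynomial for each fixed value of $n+m$.

The strategy is that of Kannan~\cite{Kan92} and of Eisenbrand and
Shmonin~\cite{ES08}: run Lenstra's recursion with an unknown right-hand side. We
prove the case that we need. Lemma~\ref{lem:trade} bounds all widths involved,
so we can round them to powers of two, a device familiar from~\cite{CHKM92},
and we do not have to partition the right-hand sides.

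\begin{proposition}[Flatness theorem; see~\cite{BLPS99}]\label{prop:flat}
There is a computable function $\omega\colon\mathbb{N}\to\mathbb{N}$ with the
following property. If a compact convex set in $\R^k$ has nonempty interior and
contains no integer point, then some nonzero $c\in\Z^k$ satisfies
$c\cdot(x-x')\le\omega(k)$ for all points $x,x'$ of the set.
\end{proposition}

In the next two lemmas we are given an integer $R\ge1$ and a matrix
$A\in\Z^{r\times k}$ of rank~$k$, with rows $A_1,\dots,A_r$. Let $\phi\ge2$
bound the bit lengths of $R$ and of the entries of~$A$. \emph{Quickly} means in
time $f(r,k)\,\phi^{h(r,k)}$ for some computable $f,h$. For $b\in\Z^r$, the
system $Ax\le b$ is \emph{narrow} if $A_j(x-x')\le R$ for all~$j$ and all real
solutions $x,x'$.

\begin{lemma}\label{lem:dir}
Let $k\ge1$ and $W=r\,\omega(k)$. One can quickly compute a list of vectors in
$\Z^k$, each with coprime entries, such that the following holds for all
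$b\in\Z^r$. If $Ax\le b$ is narrow and has no integer solution, then some
listed~$c$ satisfies $c\cdot(x-x')\le W$ for all real solutions $x,x'$.
\end{lemma}

\begin{proof}
For each $\sigma\in\{1,2,4,\dots,2^{\lceil\log R\rceil}\}^r$, consider the
full-dimensional polytope
\[
 Q_\sigma=\{v\in\R^k: |A_jv|\le\sigma_j\text{ for all } j\}.
\]
Look for a nonzero $c\in\Z^k$ with $c\cdot v\le W$ on $Q_\sigma$. This imposes
one linear constraint for each of the at most $(2r)^k$ vertices. By symmetry we
may require $c_i\ge1$ for some~$i$, so $k$ uses of Proposition~\ref{prop:ilp}
suffice. If a vector is found, divide it by the gcd of its entries and list it.
Also list one unit vector, which serves for systems with no real solution.

Now let $Ax\le b$ be narrow, with no integer solution and with real solution
set $P\neq\emptyset$. Let $w_j=\max_{x,x'\in P}A_j(x-x')\le R$. Choose $\sigma$
as above with $w_j\le\sigma_j\le2w_j+1$ for all~$j$. Then $P-P\subseteq
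Q_\sigma$, so it suffices to show that the search succeeded for this~$\sigma$.

For each~$j$, some point of~$P$ has slack at least $w_j$ in row~$j$. The
average~$p$ of these $r$ points has slack at least $w_j/r$ in every row~$j$.
Hence every $x\in p+\frac1{2r}Q_\sigma$ satisfies
\[
 A_jx\le b_j-\frac{w_j}{r}+\frac{2w_j+1}{2r}<b_j+1\quad\text{for all } j.
\]
An integer point of $p+\frac1{2r}Q_\sigma$ would thus lie in~$P$, so there is
none. Proposition~\ref{prop:flat}, applied with the points $p\pm v/(2r)$, gives
a nonzero $c\in\Z^k$ with $c\cdot v\le r\,\omega(k)$ for all $v\in Q_\sigma$.
\end{proof}

\begin{lemma}\label{lem:list}
One can quickly compute a list of ILPs in the unknowns $b\in\Z^r$ and at most
$f'(r,k)$ further integer unknowns, for a computable~$f'$, with the following
property. A narrow system $Ax\le b$ has no integer solution if and only if some
listed ILP is feasible for this~$b$.
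\end{lemma}

\begin{proof}
We use induction on~$k$. For $k=0$, list the $r$ one-line programs $b_j\le-1$.
For $k\ge1$, treat each vector~$c$ from Lemma~\ref{lem:dir} as follows. A
unimodular change of variables, computable in polynomial time~\cite{Sch86},
turns $c\cdot x$ into~$x_1$ and preserves narrowness. Write the transformed
matrix as $(\alpha\mid A')$, where $\alpha$ is its first column. For a new
integer unknown~$t$, consider these $W+3$ conditions:
\begin{enumerate}
 \item[(i)] no real solution has $x_1\le t$;
 \item[(ii)] no real solution has $x_1\ge t+W+2$;
 \item[(iii)] for each $\ell\in[W+1]$, the system $A'x'\le b-(t+\ell)\alpha$
 has no integer solution.
\end{enumerate}
Together they imply that $Ax\le b$ has no integer solution. Conversely, suppose
that it has none. Then they hold for the vector~$c$ promised by
Lemma~\ref{lem:dir} and $t=\lceil\min x_1\rceil-1$, where the minimum is over
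the real solutions. If there are no real solutions, any~$t$ works.

By Fourier--Motzkin elimination, each of (i) and (ii) says that at least one of
finitely many integer linear forms in $(b,t,1)$ is negative, that is, at
most~$-1$. The number of forms is bounded in terms of $r$ and~$k$. The systems
in~(iii) are slices of a narrow system, so they are narrow, and $A'$ has rank
$k-1$. By induction, each of these conditions is equivalent to the feasibility
of some ILP from a list.

For every way of choosing one alternative for each of the $W+3$ conditions,
list the conjunction, keeping the auxiliary unknowns of different slices
distinct. The entries of $A'$ have bit length polynomial in~$\phi$, up to a
factor depending on $r$ and~$k$, and $W$ depends only on $r$ and~$k$. So the
bounds on the time and on the number of unknowns carry over from $k-1$ to~$k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:log}]
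Write~\eqref{eq:trade}, together with $\sum_{a\in[n]}u_a(g)\ge1$ and
$-B\le g_{a,i}\le B$ for all $a,i$, as a system $Ag\le b(z)$. Here $b$ is an
integral affine map, and $A$ has rank~$d$ and $O(d)$ rows, each of
$\ell_1$-norm at most~$K$. For every~$z$ the system is narrow with $R=2BK$, so
we may take $\phi=O(d\log K)$. By Lemma~\ref{lem:trade}, an allocation~$z$ is
Pareto-efficient exactly when the system has no integer solution. In each ILP
from Lemma~\ref{lem:list}, substitute $b=b(z)$, add \eqref{eq:alloc}
and~\eqref{eq:ef}, and apply Proposition~\ref{prop:ilp}. The vectors~$z$ that
occur in solutions are exactly the envy-free Pareto-efficient allocations.
\end{proof}

\section{Conclusion}\label{sec:concl}

For utilities of magnitude $2^{o(\log|I|)}$, the fixed-parameter tractability
of \EEF{} in $n+m$ needs no parametric integer programming. Efficiency can be
read off from the capped allocation, and what remains is an ordinary ILP. Our
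arguments do not decide whether the problem is fixed-parameter tractable for
unrestricted binary utilities. A positive answer would require removing the
parameter from the exponent of $\log 2\umax$ in Theorem~\ref{thm:log}.

\end{document}
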